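# What Does Maxsoft Learn? Exact Convergence and a Logarithmic Barrier for Tabular Instance Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Maxsoft pooling trains a Multiple Instance Learning (MIL) model by predicting with the largest patch score and backpropagating through a softmax of inverse temperature $\beta$. This update is not the gradient of the loss. We ask where it leads and what $\beta$ controls. Our model has one free logit for each of $M$ patch types and bags of $N$ arbitrarily dependent patches. The probability of a positive label is the largest true score in the bag.

On infinite data, with true scores below 1, the small-step dynamics recover the label probabilities exactly, from every initialization and at every finite $\beta$. Neither max pooling nor log-sum-exp pooling has this property.

On $n$ slides the outcome changes. Let the true scores lie in $[1/4,3/4]$, with $n$ large, $N\ge80$ and $\log_2 n\le M\le n^{1/4}$. The worst-case long-run error of full-batch training from zero logits is $\Theta(\min\{1,\log N/\beta\})$ for $\beta\le\frac14\log n$, and $\Theta(1)$ for $\beta\ge20\log n$. No positive, nondecreasing Lipschitz function in place of the softmax exponential beats the order $\min\{1,\log N/\log n\}$. A different schedule escapes this barrier: one clipped stochastic pass, started from high scores with polynomially large $\beta$, has expected average error $O((M\log^2N/n)^{1/3})$.

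## 1 Introduction

A whole slide image is usually classified by scoring its patches and pooling the scores. The maximum is the natural pooling function, since one malignant patch makes a slide positive, but its gradient reaches only one patch. Log-sum-exp (LSE) pooling [2] spreads the gradient over the bag and pays with a bias, which can be as large as $\log N/\beta$. Jafarinia et al. [1] proposed **Maxsoft** to keep both advantages. It evaluates the maximum in the forward pass and uses the LSE gradient in the backward pass.

Their theory concerns LSE pooling and does not cover this hybrid. In Maxsoft, $\beta$ affects neither the predictor nor the loss. It only decides how a slide's residual is shared among its patches. This raises a basic question: **does the hard forward pass really remove the bias of the soft backward pass?**

We answer it for tabular scores, which isolate the pooling rule from the expressiveness of the network. With infinite data the bias disappears at every temperature. With polynomially many noisy labels, an error of the same order returns in the worst case. It returns as amplified sampling noise, and removing it requires a number of slides exponential in the number of patch types.

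Our contributions are:

- **Global convergence.** For tabular scores and labels generated by a maximum of true scores below 1, the population dynamics converge to the true label probabilities. No assumption is made on the dependence between patches.
- **A sharp temperature law.** In the regime stated in the abstract, we determine the worst-case long-run error up to constants for $\beta\le\frac14\log n$ and for $\beta\ge20\log n$. The choice $\beta=\frac14\log n$ is order-optimal among all backward weight functions defined in Section 3, and its rate is only logarithmic.
- **A polynomial-rate variant.** For the same tabular laws, a high initialization and a single clipped pass give a polynomial rate.

## 2 Related Work

### 2.1 Theory of MIL Pooling

Sabato and Tishby [3] bound the capacity of pooled hypothesis classes. Jia et al. [4] prove that, for noiseless labels and a bounded co-occurrence ratio, the population minimizer of a sufficiently sharp softmax-weighted pooling loss is the true instance classifier. Fujikawa and Sato [5] compare the gradients of max and mean pooling. Levien and GrandPre [6] study phase transitions when the softmax sharpness is learned. These results concern hypothesis classes, losses or true gradients. We know of no earlier convergence or sample-size result for Maxsoft.

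### 2.2 Straight-Through Estimators

Maxsoft is a straight-through estimator [7]. Existing guarantees for such estimators include quantized two-layer networks with Gaussian inputs [8, 9] and wide rounded networks on a fixed training set [10]. Our results concern a maximum, allow every bag distribution, and give matching upper and lower bounds on test error.

### 2.3 Ideas We Build On

Our label model is a probabilistic decision list with decreasing probabilities, which Kearns and Schapire [11] learn efficiently by a greedy algorithm. The barrier we prove therefore belongs to the training rule and not to the problem.

Our convergence proof treats labels from the highest downward, as their algorithm does, and is related to the solution of max-plus linear systems [12]. Our potential function follows the style of GLM-tron [13] and exponentiated gradient [14]. High initial values are a familiar device in reinforcement learning [15]. Tabular softmax policy gradient shows a similar contrast between global convergence [16] and exponentially hard chains [17], although that lower bound concerns time and ours concerns samples.

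## 3 Background: MIL Formulation

Each patch has one of $M$ types, such as the prototypes of a frozen encoder. A bag $B$ is a multiset of $N\ge2$ types with multiplicities $m_a(B)$. For example, $\{d,c^{N-1}\}$ has one patch of type $d$ and $N-1$ of type $c$.

Type $a$ has a logit $s_a$ and a score $q_a=\sigma(s_a)$, where $\sigma$ is the sigmoid. The prediction is $p_B=\max_{a\in B}q_a$. Equivalently, we train a linear head without bias on orthonormal embeddings.

A **weight function** is a positive, nondecreasing, Lipschitz function $g$ on $[0,1]$. Define

$$Z_B=\sum_a m_a(B)g(q_a),\qquad \omega_a(B)=\frac{m_a(B)g(q_a)}{Z_B},\qquad \varphi(y,p)=\frac yp-\frac{1-y}{1-p}=\frac{y-p}{p(1-p)}.$$

A labeled bag $(B,y)$ produces the update

$$v_a(s;B,y)=\varphi(y,p_B)\,\omega_a(B)\,q_a(1-q_a).\tag{1}$$

For $g_\beta(q)=e^{\beta q}$, this is the Maxsoft update of [1] with cross-entropy loss. For a law $Q$ on labeled bags, the **flow of $Q$** is

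$$\dot s=\mathbb E_Q\,v(s;B,y).\tag{2}$$

It is the small-step limit of full-batch training. The *population flow* uses the true law $P$. The *empirical flow* uses the empirical law of $n$ independent samples from $P$.

**Assumption 1 (Max-Realizable Labels).** There are true scores $q_a^*$ such that $\mathbb E_P[y\mid B]=p_B^*:=\max_{a\in B}q_a^*$ for every bag in the support of $P$.

We measure error by $\mathsf{Err}(q)=\mathbb E_P|p_B-p_B^*|$. Let $\mathcal P$ be the set of laws with binary labels and at most $M$ types that satisfy Assumption 1 with true scores in $[1/4,3/4]$. The **worst-case long-run error** is

$$R_n(g)=\sup_{P\in\mathcal P}\ \mathbb E\left[\limsup_{T\to\infty}\frac1T\int_0^T\mathsf{Err}(q(t))\,dt\right],$$

where $q(t)$ is the empirical flow started at $s=0$.

## 4 Our Results

### 4.1 Theoretical Analysis

We summarize the results here. Appendix A contains the formal statements and all proofs.

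**Theorem 1 ((Informal) Exactness on Infinite Data).** *Under Assumption 1 with true scores in $[0,1)$, the tabular population flow satisfies $\mathsf{Err}\to0$ for every weight function and every initialization.*

The formal version is Theorem 4. The hard forward pass prevents any score from staying above the largest true score. Bags with that label probability then have essentially nonnegative residuals. The soft backward pass delivers these residuals to the responsible type until they vanish. The argument then repeats one level lower.

**Theorem 2 ((Informal) Effect of $\beta$ on Finite Data).** *Let $n$ be large, $N\ge80$ and $\log_2n\le M\le n^{1/4}$. Then*

$$R_n(g_\beta)\asymp\begin{cases}\min\{1,\log N/\beta\},&\beta\le\frac14\log n,\\ 1,&\beta\ge20\log n,\end{cases}\qquad\quad \inf_gR_n(g)\asymp\min\Big\{1,\frac{\log N}{\log n}\Big\}.$$

The formal version is Theorem 7. Two mechanisms produce the lower bounds.

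*Amplification.* Consider a chain of types. Each appears once in the bag whose label it determines, and fills half of the preceding bag. If $g$ is nearly flat, a residual in the preceding bag can only be balanced by a much larger residual of opposite sign in the type's own bag. After $O(\log n)$ links, a sampling fluctuation has grown to fill a constant fraction of the interval on which $g$ varies by a factor of order $N$. For the softmax, this interval has length of order $\min\{1,\log N/\beta\}$. The failure occurs from every initialization, with probability tending to one.

*Starvation.* If $g$ is very steep, a type that falls behind receives almost no gradient. A single unlucky slide can then hold it down forever.

Every weight function suffers from one of the two. The threshold $\beta\asymp\log N$, identified for LSE pooling in [1], thus also governs Maxsoft. Here, however, the low-$\beta$ side is the one that amplifies sampling noise.

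### 4.2 High-Start Maxsoft

Amplification weakens as $\beta$ grows, and starvation affects only scores that are too low. This suggests using a large $\beta$ and approaching the true scores from above. **High-start Maxsoft** sets every score to $7/8$ and visits each slide once. After each update (1), it clips all scores to $[1/8,7/8]$.

**Theorem 3 ((Informal) Polynomial Rate).** *For every $P\in\mathcal P$, with $\beta=(n\log(2N)/M)^{1/3}$ and a step size of order $\beta^{-2}$, a uniformly chosen iterate of high-start Maxsoft has expected error $O((M\log^2N/n)^{1/3})$.*

The formal version is Theorem 8.

## 5 Ablation Study

We now remove ingredients one at a time. The supporting calculations are in Appendix A.6.

**Soft backward pass.** With the true gradient of the maximum, a two-type problem has an open set of initializations from which the error tends to $1/4$.

**Hard forward pass.** With LSE in the forward pass, a three-bag problem cannot be fitted exactly at any finite $\beta$.

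**Label noise.** Suppose labels are noiseless, so that a bag is positive exactly when it contains a malignant type. With any label smoothing, the long-run classification error is $O((M+\log n)/n)$ with probability $1-1/n$, for every weight function. Without smoothing, even the population flow can end up calling every negative slide positive. The cause is a benign type that is frequent in positive bags, an effect also discussed in [4]. Theorem 1 therefore needs true scores below 1.

**Orthogonal embeddings.** For every $\beta$ and $N\ge19$, a linear head on two correlated embeddings can make the true scores a repelling fixed point. Theorem 1 therefore does not extend to arbitrary linear heads. Our lower bounds do apply to that larger family, because it contains the tabular case.

## 6 Conclusion and Discussion

For tabular scores and max-realizable noisy labels, Maxsoft removes the bias of LSE pooling in the population limit. In the worst case, full-batch training on a finite sample brings back an error of the same order, and changing the weight function cannot give better than a logarithmic rate.

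Our lower bounds are asymptotic worst-case statements with small constants. They concern long-run behavior and do not cover early stopping or adaptive optimizers. We have not located the transition between $\frac14\log n$ and $20\log n$, and we do not claim that the exponent $1/3$ is optimal. We ran no experiments, so the value of a high start on real slides remains to be tested.

## A Theoretical Analysis

### A.1 Training Dynamics

Throughout, $C$ and $n_0$ denote absolute constants, and "eventually" means for all sufficiently large times. For a law $Q$ with labels in $[0,1]$, write $\pi_B=Q(B)$ and $z_B=\mathbb E_Q[y\mid B]$. We consider only bags with $\pi_B>0$. Since $\varphi$ is affine in $y$, equation (2) reads

$$\dot s_a=q_a(1-q_a)g(q_a)\,G_a,\qquad G_a=\sum_B\pi_B\,m_a(B)\,\frac{\varphi(z_B,p_B)}{Z_B}.\tag{3}$$

The field is locally Lipschitz. For $a\in B$ we have

$$-\frac1{1-p_B}\le\varphi(y,p_B)\,q_a(1-q_a)\le1.\tag{4}$$

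The upper bound keeps all scores away from 1 on bounded time intervals. The lower bound then keeps the logits finite. Solutions are therefore unique and exist for all $t\ge0$.

**Lemma 1 (Barrier).** *Let $b\in(0,1)$ and $\varepsilon>0$. If, eventually, $q_a\ge b$ implies $G_a\le-\varepsilon$, then eventually $q_a\le b$. Likewise, if eventually $q_a\le b$ implies $G_a\ge\varepsilon$, then eventually $q_a\ge b$.*

*Proof.* While $q_a\ge b$, the score decreases and so stays in a compact subset of $(0,1)$. By (3), its speed there is bounded away from zero. It reaches $b$ in finite time and cannot rise above $b$ again. The second statement is symmetric. □

### A.2 Population Convergence

**Theorem 4 (Global Convergence).** *Let $Q$ satisfy Assumption 1 with true scores in $[0,1)$. For every weight function and every initialization, the flow of $Q$ satisfies $p_B(t)\to z_B$ for every bag in the support.*

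*Proof.* Put $\rho_B(t)=\varphi(z_B,p_B(t))$. We show that $\rho_B\in L^1[0,\infty)$ whenever $z_B>0$, by downward induction over the finitely many values of $z_B$. Fix such a value $\theta$, and assume that $e(t)=\sum_{B:z_B>\theta}|\rho_B(t)|$ is integrable.

**Overestimation.** Let $S$ be the set of types that occur in a bag with $z_B\le\theta$, and let $u=\max_{a\in S}s_a$. The function $u$ is locally Lipschitz, and for almost every $t$ we have $\dot u=\dot s_a$ for a maximizing type $a$.

Every bag $B\ni a$ with $z_B\le\theta$ consists of types in $S$. Hence $p_B=q_a=\sigma(u)$ and $\omega_a(B)\ge1/N$. Such a bag contributes $\pi_B\omega_a(B)(z_B-\sigma(u))$ to $\dot s_a$, and at least one such bag exists. With $\gamma=\min_B\pi_B/N$, we obtain

$$\dot u\le-\gamma(\sigma(u)-\theta)+e(t)\qquad\text{almost everywhere on }\{\sigma(u)>\theta\}.\tag{5}$$

Suppose $\theta>0$. Integrating the derivative of $(u-\sigma^{-1}(\theta))_+$ shows that $\sigma(u)\le\bar p$ for some constant $\bar p<1$, and that $(\sigma(u)-\theta)_+$ is integrable. For each bag with $z_B=\theta$, the negative part of $\rho_B$ therefore satisfies

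$$\rho_B^-\le\frac{(\sigma(u)-\theta)_+}{\theta(1-\bar p)}\in L^1.$$

**Underestimation.** Fix a bag with $z_B=\theta>0$, and choose $a\in B$ with $q_a^*=\theta$. Every bag containing $a$ has label mean at least $\theta$, so all negative contributions to $\dot s_a$ are integrable. Thus

$$\dot s_a\ge\pi_B\,\rho_B^+\,\omega_a(B)\,q_a(1-q_a)-e_1(t),\qquad e_1\in L^1.$$

It follows that $s_a$ is bounded below. It is also bounded above, because $s_a\le u$. Since $\omega_a(B)\ge g(0)/(Ng(1))$, the coefficient of $\rho_B^+$ is bounded away from zero. Integrating gives $\rho_B^+\in L^1$, which completes the induction.

**Conclusion.** If the lowest value is $\theta=0$, then (5) holds at almost all times. Hence $u-\int_0^te$ is nonincreasing, and $u$ has a limit in $[-\infty,\infty)$. A finite limit would contradict (5), so $p_B\to0$ whenever $z_B=0$.

If some $z_B$ is positive, the first induction step bounds all predictions away from 1. By (4), every $p_B$ is then Lipschitz in time. For $z_B>0$, the function $|p_B-z_B|\le|\rho_B|/4$ is both Lipschitz and integrable, so it tends to zero. □

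### A.3 Upper Bound for the Empirical Flow

**Theorem 5 (Upper Bound).** *Let $P\in\mathcal P$, $n\ge2$, $\beta>0$ and $g=g_\beta$. With probability at least $1-1/n$, the empirical flow from every initialization satisfies*

$$\limsup_{T\to\infty}\frac1T\int_0^T\mathsf{Err}(q(t))\,dt\le\frac{23\log(2N)}\beta+Ce^\beta\sqrt{\frac{M\log n}n}.$$

*From $s=0$, the same bound holds at every finite $T$ after adding $CMe^\beta/T$.*

*Proof.* Put $\lambda=\log(2N)/\beta$, and note that $\lambda\ge1/\beta$. Since $\mathsf{Err}\le1$, we may assume $\lambda\le1/16$ and $\beta\le\log n$.

We compare the scores with the lowered values $q_a^\circ=q_a^*-\lambda\in[3/16,3/4]$. Define

$$V(s)=\sum_a\psi_a(s_a),\qquad\psi_a(x)=\int_{\sigma^{-1}(q_a^\circ)}^x\frac{1-e^{\beta(q_a^\circ-\sigma(u))}}{\sigma'(u)}\,du.$$

Each $\psi_a$ is nonnegative. It decreases up to $\sigma^{-1}(q_a^\circ)$ and increases afterwards. For a bag $B$, define

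$$U=\sum_a\omega_a(B)\,e^{\beta(q_a^\circ-q_a)}=\frac1{Z_B}\sum_am_a(B)e^{\beta q_a^\circ}.$$

Let $\tilde p_B$ be $p_B$ clipped to $[1/8,7/8]$, and put $D(q;B,y)=\varphi(y,\tilde p_B)(U-1)$.

**Lemma 2.** *If $\lambda\le1/16$, then for every $s$, with $r=p_B^*-p_B$,*

$$\langle\nabla V,v\rangle\le-D,\qquad\quad\mathbb E_P[D\mid B]\ge|r|+\frac U{2\beta}-23\lambda.$$

*Proof.* A sum of $N$ positive terms lies between its largest term and $N$ times that term. Since $e^{\beta\lambda}=2N$, this gives

$$\frac{e^{\beta r}}{2N^2}\le U\le\frac{e^{\beta r}}2.\tag{6}$$

In particular, $r\ge2\lambda$ implies $U\ge2$, and $r\le0$ implies $U\le1/2$.

Substituting (1) gives $\langle\nabla V,v\rangle=-\varphi(y,p_B)(U-1)$. If $p_B<1/8$, then $r\ge2\lambda$ and $U>1$. If $p_B>7/8$, then $r<0$ and $U<1$. Since $\varphi(y,\cdot)$ is decreasing, clipping can only decrease $\varphi(y,p_B)(U-1)$. This proves the first inequality.

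Next, $\mathbb E_P[D\mid B]=h\tilde r(U-1)$, where $h=1/(\tilde p_B(1-\tilde p_B))\in[4,10]$ and $\tilde r=p_B^*-\tilde p_B$. The number $\tilde r$ has the sign of $r$, and $|r|/2\le|\tilde r|\le|r|$. There are three cases.

- If $U\ge2$, then (6) gives $r\ge1/\beta$. Hence $h\tilde r(U-1)\ge rU\ge r+U/(2\beta)$.
- If $r\le0$, then $U\le1/2$, so $h\tilde r(U-1)\ge|r|$.
- If $r>0$ and $U<2$, then $r<2\lambda$. Hence $h\tilde r(U-1)\ge-10r\ge r-22\lambda$.

In the last two cases $U/(2\beta)\le\lambda$, which proves the second inequality. □

On $[0,1]^M$ we have $|D|\le8e^\beta$, and $D$ is $(64+8\beta)e^\beta$-Lipschitz in $q$ for the maximum norm. Let $\mathbb E_n$ denote the empirical mean. Hoeffding's inequality and a union bound over the grid of mesh $1/n$ show that, with probability at least $1-1/n$,

$$\sup_q|\mathbb E_nD-\mathbb E_PD|\le\zeta:=Ce^\beta\sqrt{M\log n/n}.$$

On this event, Lemma 2 gives $\dot V\le-\mathsf{Err}(q)+23\lambda+\zeta$. Integrate over $[0,T]$ and use $V\ge0$. The finite-time statement follows from $V(0)\le CMe^\beta$. □

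### A.4 Lower Bounds and the Temperature Law

**Theorem 6 (Lower Bounds).** *Let $n\ge n_0$, $N\ge40$, and let $g$ be a weight function.*

*(a) Suppose $[\alpha,\alpha+\Delta]\subseteq[1/4,3/4]$, $\Delta\ge n^{-1/5}$ and $g(\alpha+\Delta)\le\frac N{40}g(\alpha)$. There is a law with at most $\log_2n$ types, satisfying the conditions of $\mathcal P$, with the following property. With probability at least $1-Cn^{-1/10}\log^2n$, the empirical flow from every initialization eventually has $\mathsf{Err}\ge\Delta/600$.*

*(b) Suppose $g(0.6)\ge n\,g(0.55)$. There is such a law with two types for which, with probability at least $1/12$, the empirical flow from $s=0$ eventually has $\mathsf{Err}\ge1/25$.*

*Proof of (a).* Put $K=\lfloor\frac12\log_2n\rfloor$, $m=\lfloor N/2\rfloor$, $\delta=\Delta/10$ and $\delta_k=2^{k-K}\delta$ for $0\le k\le K$. The types are $a_1,\dots,a_K$ and a filler $f$. The bags are

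$$B_f=\{f^N\},\qquad B_0=\{a_1^m,f^{N-m}\},\qquad B_K=\{a_K,f^{N-1}\},$$

$$B_k=\{a_k,a_{k+1}^m,f^{N-m-1}\}\quad(1\le k<K).$$

We write $\pi_k,z_k,p_k,Z_k$ for the quantities attached to $B_k$, and $\pi_f,z_f$ for those attached to $B_f$. The core of the proof is deterministic.

**Lemma 3 (Amplification).** *Let $Q$ be a law on these bags such that:*

1. *$\pi_f\ge0.94$, and $0<\pi_k\le3\pi_{k-1}$ for $1\le k\le K$;*
2. *$|z_f-\alpha-\Delta/4|\le\Delta/8$, and $\alpha+\Delta/2+\delta_k\le z_k<\alpha+\Delta$ for $0\le k\le K$;*
3. *$z_{k-1}-z_k\ge3\delta_{k-1}$ for $2\le k\le K$, and $|z_0-z_1|\ge3\delta_0$.*

*Then every trajectory of the flow of $Q$ eventually satisfies $|p_K-z_K|\ge\delta$.*

*Proof.* **Step 1: upper bounds on the scores.** Suppose $b$ exceeds the label means of all bags containing a type $a$. Then $q_a\ge b$ makes every term of $G_a$ negative and bounded away from zero, because $Z_B\le Ng(1)$. By Lemma 1, eventually

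$$q_a\le\alpha+\Delta\ \text{ for all }a,\qquad q_{a_{k+1}}\le z_k+\delta_k\ \text{ for }1\le k<K.\tag{7}$$

**Step 2: the filler.** Suppose $q_f\le\alpha$. The bag $B_f$ contributes at least $0.94\cdot4\cdot\Delta/8=0.47\Delta$ to $g(q_f)G_f$. Any other bag with a negative residual has $\alpha\le z_B<p_B\le\alpha+\Delta$, and hence $|\varphi(z_B,p_B)|\le16\Delta/3$. Since $\omega_f(B)\le1$, these bags together subtract at most $0.06\cdot16\Delta/3=0.32\Delta$. So $G_f\ge0.15\Delta/g(1)$.

If $q_f\ge\alpha+\Delta/2$, the same estimates hold with the signs reversed. By Lemma 1, eventually $q_f\in[\alpha,\alpha+\Delta/2]$.

Each $B_k$ contains at least $N-m-1$ fillers. Therefore, eventually,

$$4\le\frac1{p_k(1-p_k)}\le\frac{16}3,\qquad(N-m-1)\,g(\alpha)\le Z_k\le\frac{N^2}{40}\,g(\alpha).\tag{8}$$

**Step 3: propagation.** Let $\epsilon_k=(-1)^{k-1}\operatorname{sign}(z_0-z_1)$. We prove by induction on $k\ge1$ that eventually

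$$\epsilon_k(q_{a_k}-z_k)\ge\delta_k.\tag{9}$$

Consider a time late enough for Steps 1 and 2 and the induction hypothesis to apply. Suppose that at this time $\epsilon_k(q_{a_k}-z_k)\le\delta_k$. We claim that

$$\epsilon_k(z_{k-1}-p_{k-1})\ge\delta_{k-1},\qquad\epsilon_k(z_k-p_k)\ge-\delta_k.\tag{10}$$

Recall that $\delta_{k-1}+\delta_k=3\delta_{k-1}$.

- *Case $\epsilon_k=1$.* Every type in $B_{k-1}$ has score at most $z_{k-1}-\delta_{k-1}$. For $a_k$ this follows from condition 3. For $f$ it follows from condition 2 and Step 2. For $a_{k-1}$, when $k\ge2$, it is the induction hypothesis. Also, every type in $B_k$ has score at most $z_k+\delta_k$, by our supposition, (7) and Step 2.
- *Case $\epsilon_k=-1$.* We have $p_k\ge q_{a_k}\ge z_k-\delta_k$. For $k\ge2$, the induction hypothesis gives $p_{k-1}\ge z_{k-1}+\delta_{k-1}$. For $k=1$, we have $p_0\ge q_{a_1}\ge z_1-\delta_1\ge z_0+\delta_0$.

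This proves (10). The type $a_k$ occurs $m$ times in $B_{k-1}$, once in $B_k$, and nowhere else. Using (8), (10) and $\pi_k\delta_k\le6\pi_{k-1}\delta_{k-1}$, we get

$$\epsilon_kG_{a_k}\ge\frac{\pi_{k-1}\delta_{k-1}}{g(\alpha)}\left(\frac{160\,m}{N^2}-\frac{32}{N-m-1}\right).$$

The right side is a positive constant, because $m(N-m-1)\ge N(N-2)/4>N^2/5$. Lemma 1 now gives (9).

Finally, take $k=K$. If $\epsilon_K=1$, then $p_K\ge z_K+\delta$. If $\epsilon_K=-1$, both types in $B_K$ have score at most $z_K-\delta$. □

It remains to find a realizable law whose samples satisfy the three conditions. Put $\xi=\delta/(2K+1)$ and

$$q^*_{a_k}=\theta_k:=\alpha+\Delta-3\delta_k-2k\xi,\qquad q_f^*=\alpha+\Delta/4,\qquad P(B_k)=2^{k-K}/40.$$

Give the remaining mass to $B_f$. Under Assumption 1, the label probability of $B_k$ is $\theta_k$, where we set $\theta_0=\theta_1$.

The expected counts of $B_0,\dots,B_K$ grow geometrically and start at $\sqrt n/40$ or more. Apply Chebyshev's inequality first to the counts, and then to the labels given the bags. Except with probability $O(K^2/(\Delta^2\sqrt n))=O(n^{-1/10}\log^2n)$, the following hold:

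- the count of each $B_k$ is within 20% of its mean;
- $|z_k-\theta_k|\le\xi$ for all $k$;
- $|z_f-q_f^*|\le\Delta/8$.

The first item gives condition 1, since $\sum_kP(B_k)<1/20$. The other two give condition 2, since $4\delta+(2K+1)\xi=\Delta/2$. The identity $\theta_{k-1}-\theta_k=3\delta_{k-1}+2\xi$, valid for $k\ge2$, gives the first part of condition 3.

For the second part, condition on the bags, with counts as above, and on $z_1$. Let $\ell$ be the count of $B_0$. Then $\ell z_0$ is binomial with parameters $\ell$ and $\theta_1\in[1/4,3/4]$. The condition fails only if $\ell z_0$ lies in a fixed interval of length

$$6\delta_0\ell\le0.18\,\delta\,n\,4^{-K}<1.$$

Such an interval contains at most one integer, so this has probability $O(\ell^{-1/2})=O(n^{-1/4})$.

On the remaining event, Lemma 3 gives eventually

$$\mathsf{Err}\ge P(B_K)\,|p_K-\theta_K|\ge\frac{\delta-\xi}{40}\ge\frac\Delta{600}.\qquad\square$$

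*Proof of (b).* Take $q_c^*=2/3$ and $q_d^*=3/4$. Give the bag $B_d=\{d^N\}$ probability $1/n$. Split the rest equally between $B_c=\{c^N\}$ and $B_{dc}=\{d,c^{N-1}\}$.

With probability at least $1/(4e)$, the bag $B_d$ occurs exactly once and has label 0. Given this, with probability tending to one, the other two bags both occur and have label means $z_c,z_{dc}\ge0.65$. For large $n$, the joint event has probability at least $1/12$. Assume that it occurs.

Consider the region $0\le s_c\le\sigma^{-1}(0.6)$, $s_d\le s_c/3$, which contains the starting point. There $q_d\le q_c$, so $\omega_d(B_{dc})\le1/N$. With $x=\pi_{dc}(z_{dc}-q_c)\ge0.05\,\pi_{dc}$, we have

$$\dot s_c\ge\Big(1-\frac1N\Big)x,\qquad\dot s_d\le\frac xN\cdot\frac{q_d(1-q_d)}{q_c(1-q_c)}\le\frac{25x}{24N}<\frac{\dot s_c}3.$$

The flow therefore reaches $q_c=0.6$ in finite time, with $s_d\le\sigma^{-1}(0.6)/3<\sigma^{-1}(0.55)$.

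The region $q_c\ge0.6$, $q_d\le0.55$ is forward invariant. On the face $q_c=0.6$ we have $\dot s_c>0$. On the face $q_d=0.55$ we have

$$G_d\le\frac1{0.6\,(N-1)\,g(0.6)}-\frac1{0.45\,n\,g(0.55)}<0.$$

In this region $B_c$ and $B_{dc}$ receive the same prediction. Their true label probabilities differ by $1/12$, so $\mathsf{Err}\ge(1-1/n)/24\ge1/25$. □

**Theorem 7 (Temperature Law).** *Let $n\ge n_0$, $N\ge80$ and $\log_2n\le M\le n^{1/4}$. Up to absolute constants:*

1. *$R_n(g_\beta)\asymp\min\{1,\log N/\beta\}$ for $0\le\beta\le\frac14\log n$, where the minimum is 1 at $\beta=0$;*
2. *$R_n(g_\beta)\asymp1$ for $\beta\ge20\log n$;*
3. *$\inf_gR_n(g)\asymp\min\{1,\log N/\log n\}$, where the infimum is over all weight functions. This order is attained by $g_\beta$ with $\beta=\frac14\log n$.*

*Proof.* We use $R_n\le1$, and $\log(N/40)\ge\frac17\log N$ for $N\ge80$.

For part 1, the second term in Theorem 5 is at most $Cn^{-1/8}\sqrt{\log n}=O(1/\log n)$. The failure probability $1/n$ is smaller still. Both are $O(\min\{1,\log N/\beta\})$, which gives the upper bound. For the lower bound, apply Theorem 6(a) with $\alpha=1/4$ and $\Delta=\min\{1/2,\log(N/40)/\beta\}$.

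Part 2 follows from Theorem 6(b), since $g_\beta(0.6)/g_\beta(0.55)=e^{\beta/20}\ge n$.

The upper bound in part 3 follows from part 1. For the lower bound, fix $g$. If $g(0.6)\ge n\,g(0.55)$, apply Theorem 6(b). Otherwise divide $[0.55,0.6]$ into $J=\lceil\log n/\log(N/40)\rceil$ equal intervals. On one of them, $g$ grows by a factor of at most $n^{1/J}\le N/40$. Apply Theorem 6(a) to this interval. Its length $\Delta=1/(20J)$ is of order $\min\{1,\log N/\log n\}$ and exceeds $n^{-1/5}$ for large $n$. □

### A.5 High-Start Maxsoft

**Theorem 8 (One-Pass Rate).** *There is an absolute constant $c_0>0$ with the following property. Let $P\in\mathcal P$, $\beta>0$, $g=g_\beta$ and $\eta=c_0/\beta^2$. Start with all scores equal to $7/8$. For independent samples $(B_t,y_t)$ from $P$, set*

$$s^{t+1}=\Pi\big(s^t+\eta\,v(s^t;B_t,y_t)\big),$$

*where $\Pi$ clips each logit to $[-\log7,\log7]$. Then*

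$$\frac1n\sum_{t=0}^{n-1}\mathbb E\,\mathsf{Err}(q^t)\le\frac{24\log(2N)}\beta+\frac{CM\beta^2}n.$$

*For $\beta=(n\log(2N)/M)^{1/3}$, the right side is $O((M\log^2N/n)^{1/3})$.*

*Proof.* Use the notation of Appendix A.3. We may again assume $\lambda\le1/16$, so $\beta>1$. Take $c_0\le1/2$.

The clipping interval contains the minimizer of each $\psi_a$, so $\Pi$ does not increase $V$. Every initial score exceeds $q_a^\circ$, so the integrands defining $V(s^0)$ are bounded by an absolute constant. Hence $V(s^0)\le CM$, with no factor $e^\beta$.

On the clipping range, $|v_a|\le2\omega_a$. Along the segment from $s_a$ to $s_a+\eta v_a$, we thus have $|u|\le3$. The quantity $E_a(u)=e^{\beta(q_a^\circ-\sigma(u))}$ changes along this segment by a factor of at most 2. Therefore

$$|\psi_a''(u)|=\left|\beta E_a(u)-(1-E_a(u))\frac{\sigma''(u)}{\sigma'(u)^2}\right|\le C\big(1+\beta E_a(s_a)\big).$$

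We have $\omega_a^2\le\omega_a$, $\sum_a\omega_a=1$ and $\sum_a\omega_aE_a(s_a)=U$. Taylor's theorem and Lemma 2 then give, for an absolute constant $C_1$,

$$V(s^{t+1})\le V(s^t)-\eta D+C_1\eta^2(1+\beta U).$$

Choose $c_0\le1/(2C_1)$, so that $C_1\eta(1+\beta U)\le\lambda+U/(2\beta)$. The second inequality of Lemma 2 absorbs the term $U/(2\beta)$ and yields

$$\mathbb E[V(s^{t+1})\mid s^t]\le V(s^t)-\eta\big(\mathsf{Err}(q^t)-24\lambda\big).$$

Sum over $t$ and use $V\ge0$. □

### A.6 Calculations for the Ablation Study

We use the bags $B_c$, $B_d$ and $B_{dc}$ from the proof of Theorem 6(b).

**Max pooling.** Give $B_c$ and $B_{dc}$ equal mass, with $q_c^*=1/4$ and $q_d^*=3/4$. Start with $q_d<\min\{q_c,1/2\}$. While $q_d<q_c$, the true gradient gives $\dot s_d=0$ and $\dot s_c=1/2-q_c$. So $q_c$ moves monotonically toward $1/2$ and stays above $q_d$. The error tends to $1/4$.

**LSE pooling.** Add the bag $B_d$ to this example. Fitting the two pure bags forces $q=q^*$. The normalized log-sum-exp $\beta^{-1}\log(Z_B/N)$ of $B_{dc}$ is then strictly below $q_d^*$.

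**Noiseless labels.** Replace the labels $0$ and $1$ by $\nu$ and $1-\nu$, with $0<\nu<1/2$. The empirical law now satisfies Assumption 1 with true scores in $\{\nu,1-\nu\}$. By Theorem 4, the classifier $\mathbf 1\{p_B>1/2\}$ eventually fits the sample. It is one of at most $2^M$ disjunctions of types. By a union bound, its classification error is at most $(M\log2+\log n)/n$ with probability at least $1-1/n$.

Without smoothing, give $B_{dc}$ label 1 and mass $\pi$, and give $B_c$ label 0 and mass $1-\pi$. Whenever $q_c\le2/3$,

$$g(q_c)G_c=\frac{\pi\,\omega_c(B_{dc})}{p_{B_{dc}}}-\frac{1-\pi}{1-q_c}\ge\frac{\pi\,g(0)}{2g(1)}-3(1-\pi).$$

The right side is positive for $\pi$ close to 1. By Lemma 1, eventually $q_c\ge2/3$, so every negative bag is classified as positive.

**Correlated embeddings.** Let $s_a=\langle w,x_a\rangle$, where $x_d,x_c\in\mathbb R^2$ are unit vectors with inner product $-1/2$. Training $w$ gives $\dot s=H\,\mathbb E v$, where $H$ is their Gram matrix.

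Give $B_{dc}$ mass $0.9$ and $B_c$ mass $0.1$. Take $q_d^*=1/2+\varepsilon$ and $q_c^*=1/2-\varepsilon$, with $0<\varepsilon\le1/4$ and $e^{2\beta\varepsilon}\le2$. At the true scores, $\omega:=\omega_d(B_{dc})\le2/(N+1)\le0.1$ for $N\ge19$. The Jacobian of the flow there is $-(1/4-\varepsilon^2)HA$, where

$$H=\begin{pmatrix}1&-1/2\\-1/2&1\end{pmatrix},\qquad A=\begin{pmatrix}0.9\,\omega&0\\0.9(1-\omega)&0.1\end{pmatrix}.$$

We have $\det(HA)>0$ and $\operatorname{tr}(HA)=0.9\,\omega+0.1-0.45(1-\omega)<0$. Both eigenvalues of the Jacobian therefore have positive real part, and no nonconstant trajectory converges to the true scores. In this example $\mathsf{Err}\to0$ would force $q\to q^*$, so the error does not tend to zero from any other initialization.
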